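\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BK}{\mathrm{BK}}
\newcommand{\EK}{\mathrm{EK}}
\newcommand{\Die}{\mathrm{Die}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Byzantine-Tolerant Gradient Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krum protects stochastic gradient descent from $f$ Byzantine workers out of $n$ by
deterministically selecting one of the proposed gradients. Its original analysis bounds
the bias by $\eta$ times the noise level, with $\eta\ge\sqrt n$. The best analysis to
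date gives a worst-case robustness coefficient of $(1+\sqrt2)^2\frac{n-f}{n-2f}$, whose
square root is a valid $\eta$. We ask what the best selection rule can achieve.

We first show that the optimal robustness coefficient is exactly $\frac{n}{n-2f}$ when
$n$ is even, and also when $n\ge3f$ in dimension $d\ge2$. One rule, \emph{Balanced Krum},
achieves this value for all $f<n/2$ and all $d$, without knowing $f$. It yields
$\eta=\sqrt{n/(n-2f)}$ in time $O(nd\log^3n)$. We prove that this $\eta$ is asymptotically
optimal, constant included, for every fixed positive fraction of Byzantine workers. When
they are fewer, we show that a deterministic selection can have vanishing bias:
\emph{Elected Krum} achieves $\eta=O(\sqrt{f/(n-2f)}\,\log^{5/2}n)$, which is optimal up
to the logarithmic factor for all $1\le f<n/2$.
\end{abstract}

\section{Introduction}

In distributed stochastic gradient descent (SGD), a server repeatedly collects gradient
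estimates from $n$ workers and turns them into one update. If $f$ of the workers are
Byzantine, their estimates are arbitrary, and the average is useless. Blanchard,
El~Mhamdi, Guerraoui and Stainer~\cite{krum} addressed this problem with Krum, a function
that scores the proposed vectors and returns the one with the lowest score.

Their main result is the following. Let a correct estimate have mean $g\in\R^d$ and total
variance $d\sigma^2$, and let $n>2f+2$. Then Krum is $(\alpha,f)$-Byzantine resilient with
\[
  \sin\alpha=\eta\,\sqrt d\,\sigma/\norm g ,
\]
provided that this quantity is below one. Their factor $\eta$ is always at least
$\sqrt n$, and has order $n$ when a constant fraction of the workers is Byzantine. They
asked whether it can be reduced.

Later work went in two directions. The analysis of Krum was sharpened, through a
worst-case \emph{robustness coefficient} $\kappa$ that allows $\eta=\sqrt\kappa$. The bound
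$\kappa\le6\frac{n-f}{n-2f}$ of~\cite{nnm} was recently lowered to
$(1+\sqrt2)^2\frac{n-f}{n-2f}$~\cite{multikrum}. Other functions reach $\kappa=O(f/n)$,
for $f/n$ bounded away from $1/2$, by averaging many proposals~\cite{nnm}.

The latter functions give up a basic property of Krum: its output is one of its inputs.
We call a deterministic function with this property a \emph{selection function}. If the
proposals are sparse, quantized, of low rank, or signed, then so is a selected update.
To our knowledge, the bound of~\cite{multikrum} is the best one published for a selection
function, and no such function was known to achieve $\eta=o(1)$. This paper determines
how resilient a selection function can be.

\paragraph{Contributions.}
We first solve the worst-case problem. Krum discounts remote vectors by cutting each score
off after a fixed number of neighbors. We use instead the self-consistent scores
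\[
  s(i)=\sum_{j=1}^n\frac{\norm{V_i-V_j}^2}{s(j)} ,
\]
suitably regularized, and again select a vector of lowest score. This function,
\emph{Balanced Krum}, has $\kappa\le\frac n{n-2f}$ for all $f<n/2$ at once
(Proposition~\ref{prop:main}). No selection function does better when $n$ is even, or
when $n\ge3f$ and $d\ge2$. A version running in time $O(nd\log^3n)$ has
$\eta=\sqrt{n/(n-2f)}$. Compared with the theorem of~\cite{krum}, this lowers $\eta$,
weakens the condition on $f$, and replaces a running time quadratic in $n$ by a
nearly linear one.

We then study $\eta$ itself, which concerns only the expected output and could be much
smaller than $\sqrt\kappa$. There are two regimes. If $f$ and $n-2f$ are both much larger
than $n/\log n$, every selection function has $\eta\ge(1-o(1))\sqrt{n/(n-2f)}$
(Proposition~\ref{prop:lower}), so Balanced Krum is asymptotically optimal. If $f$ is much
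smaller than $n/\log^5n$, the bias can be made to vanish. Our second function,
\emph{Elected Krum}, uses the noise in the proposals to hold an election, and has
\[
  \eta=O\Big(\sqrt{\tfrac f{n-2f}}\,\log^{5/2}n\Big)
\]
for every noise distribution of finite variance (Proposition~\ref{prop:elected}). This is
optimal up to the logarithm. For constant $f$ it is $n^{-1/2+o(1)}$, against
$\Theta(\sqrt n)$ in~\cite{krum} and about $2.41$ from~\cite{multikrum}.

\paragraph{Paper Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:res} defines the measures of
resilience and proves the lower bounds. Section~\ref{sec:bk} presents Balanced Krum, its
cost and its resilience. Section~\ref{sec:cv} gives the consequence for SGD, and
Section~\ref{sec:ek} presents Elected Krum. Section~\ref{sec:end} covers related work and
the questions that remain.

\section{Model}\label{sec:model}

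We use the model of~\cite{krum}. In round $t$, a reliable server holds $x_t\in\R^d$ and
receives one \emph{proposal} $V_i^t\in\R^d$ from each of $n\ge3$ workers. It applies a
deterministic measurable \emph{choice function} $F$ and sets
\[
  x_{t+1}=x_t-\gamma_t\,F(V_1^t,\dots,V_n^t).
\]
A set $S$ of $n-f$ workers is correct, where $f<n/2$. This set is fixed before the samples
of the round are drawn. Given the past, the correct proposals are independent copies of
a random vector $G$ with mean $g=\nabla Q(x_t)$, where $Q$ is the cost function, and
$\E\norm{G-g}^2=d\sigma^2<\infty$. The other $f$ proposals are arbitrary, and may depend
on $F$ and on all the correct proposals.

We call $F$ a \emph{selection function} if $F(V_1,\dots,V_n)\in\{V_1,\dots,V_n\}$ for all
inputs. Running times count operations on real numbers, including $\sqrt{\cdot}$, $\exp$
and $\log$. Logarithms are natural. We write
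\[
  \bar V_S=\frac1{|S|}\sum_{j\in S}V_j,\qquad
  \var_S=\frac1{|S|}\sum_{j\in S}\norm{V_j-\bar V_S}^2 .
\]

\section{Byzantine Resilience}\label{sec:res}

We consider a single round and drop the index $t$.

\begin{definition}[\cite{krum}]\label{def:res}
Let $0\le\alpha<\pi/2$. A choice function $F$ is \emph{$(\alpha,f)$-Byzantine resilient}
for $G$ if, whatever the set $S$ and the Byzantine proposals,
(i) $\langle\E F,g\rangle\ge(1-\sin\alpha)\norm g^2>0$, and
(ii) for $r=2,3,4$, the moment $\E\norm F^r$ is at most a linear combination of products
of moments of $\norm G$ whose orders add up to $r$.
\end{definition}

\begin{definition}
The \emph{bias factor} $\eta_F=\eta_F(n,f)$ is the least $\eta$ such that
$\norm{\E F-g}\le\eta\sqrt d\,\sigma$ for all $G$, all $S$ and all Byzantine proposals.
The \emph{robustness coefficient}~\cite{nnm,multikrum} $\kappa_F=\kappa_F(n,f)$ is the
least $\kappa$ such that $\norm{F-\bar V_S}^2\le\kappa\,\var_S$ for all inputs and all $S$
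of size $n-f$. Either number is $\infty$ if no such bound holds.
\end{definition}

The following routine lemma connects these notions.

\begin{lemma}\label{lem:link}
Assume that $\kappa_F<\infty$. Then $\eta_F^2\le(1-\frac1n)\kappa_F$, and
$\E\norm F^r\le(1+\kappa_F)^{r/2}\,\E\norm G^r$ for all $r\ge2$. If $\eta\ge\eta_F$ and
$\eta\sqrt d\,\sigma<\norm g$, then $F$ is $(\alpha,f)$-Byzantine resilient with
$\sin\alpha=\eta\sqrt d\,\sigma/\norm g$.
\end{lemma}

\begin{proof}
We have $\E\bar V_S=g$ and $\E\,\var_S=(1-\frac1{n-f})d\sigma^2$, so the first claim
follows from Jensen's inequality. By the Cauchy--Schwarz inequality,
\[
  \norm F^2\le\big(\norm{\bar V_S}+\sqrt{\kappa_F\var_S}\big)^2
  \le(1+\kappa_F)\big(\norm{\bar V_S}^2+\var_S\big)
  =\frac{1+\kappa_F}{n-f}\sum_{j\in S}\norm{V_j}^2 .
\]
Convexity of $x\mapsto x^{r/2}$ gives the second claim, hence (ii). Finally,
$\langle\E F,g\rangle\ge\norm g^2-\norm{\E F-g}\,\norm g$ gives (i).
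\end{proof}

For functions that commute with translations, such as Krum and the two functions of this
paper, $\eta_F$ is also the smallest factor for which this angle is valid for all $G$.
Indeed, all proposals can be translated so that $g$ is long and opposite to $\E F-g$.

We now prove the limits of selection. The even case of (a) is due to Paz, Danjou and
El~Mhamdi~\cite{sign}. Part (c) has the order familiar from the bound
$\kappa_F\ge f/(n-2f)$ for arbitrary choice functions~\cite{nnm}, and is included for
completeness. The main part is (b). It uses the theorem of Kahn, Kalai and
Linial~\cite{kkl}: for an absolute constant $c_0>0$, every $h:\{0,1\}^n\to\{0,1\}$ with
mean $\mu$ under the uniform distribution has a variable whose flip changes $h$ with
probability at least $c_0\,\mu(1-\mu)\log n/n$.

\begin{proposition}\label{prop:lower}
Every selection function $F$ satisfies the following.
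\begin{enumerate}
\item[(a)] If $n$ is even, or if $n\ge3f$ and $d\ge2$, then $\kappa_F\ge\frac n{n-2f}$.
\item[(b)] If $\min(f,n-2f)\cdot\frac{\log n}{n}\to\infty$, then
$\eta_F\ge(1-o(1))\sqrt{\frac n{n-2f}}$, uniformly in $F$ and $d$.
\item[(c)] For all $1\le f<n/2$, $\eta_F\ge c\sqrt{\frac f{n-2f}}$, where $c>0$ is an
absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(a)} Suppose that the proposals are unit vectors with sum zero, and that each value
occurs at least $f$ times. If $F$ returns $u$, let $S$ omit $f$ copies of $u$. With
$t=f/(n-f)$ we get $\bar V_S=-tu$ and $\var_S=1-t^2$, so
\[
  \kappa_F\ge\frac{(1+t)^2}{1-t^2}=\frac n{n-2f}.
\]
For even $n$, take $n/2$ copies of each of two opposite vectors. For odd $n\ge3f$, split
$n$ into three integers that are as equal as possible. Each is at least $f$ and less than
$n/2$, so they are the side lengths of a triangle. Take the unit directions of its three
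cyclically oriented sides, with these multiplicities.

\medskip
For (b) and (c), we restrict the proposals to two points at distance one, called $0$ and
$1$. Then $F$ is a Boolean function, and we may exchange the names of the two points. If
$G$ is Bernoulli with parameter $p$, then $g=p$ and $d\sigma^2=p(1-p)$.

\medskip
\emph{(b)} Choose an integer $k$ with $n/\log n\ll k\ll\min(f,n-2f)$. We may assume that
$F$ has mean at least $1/2$ under the uniform distribution. Replace $F$ by its maximum over
a variable given by the Kahn--Kalai--Linial theorem. The mean $\mu$ grows by half of the
flip probability, so $1-\mu$ is multiplied by at most $1-c_0\log n/(4n)$. After $k$
repetitions we have a set $B_0$ of at most $k$ variables with the following property. For a
uniform $x$, with probability $1-o(1)$, some modification of $x$ on $B_0$ makes the
original $F$ equal to $1$.

Put each index in a set $B_1$ independently with probability $\beta=(f-2k)/n$. Define
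$p\in(0,1/2)$ by $\beta+(1-\beta)p=1/2$. Set $x_i=1$ on $B_1$, and draw the other $x_i$ as
independent Bernoulli variables with parameter $p$. Then $x$ is uniform. By Chebyshev's
inequality, $|B_1|\le f-k$ with probability $1-o(1)$. Hence there is a fixed $B_1$ with
$|B_0\cup B_1|\le f$, conditionally on which the property above still has probability
$1-o(1)$.

Let the workers in $B_0\cup B_1$ be Byzantine, and let any remaining Byzantine workers
behave correctly. They achieve $\E F=1-o(1)$ while $g=p$. Therefore
\[
  \eta_F\ge(1-o(1))\sqrt{\frac{1-p}p}=(1-o(1))\sqrt{\frac n{n-2f+4k}},
\]
and $k=o(n-2f)$.

\medskip
\emph{(c)} Assume that $\eta_F<\infty$, and let $h(k)$ be the mean of $F$ over the inputs
with $k$ ones. Taking $G=0$ shows that $h(k)=0$ for $k\le f$. The bias bound holds for
each $S$, so it also holds for a uniformly random $S$. The inputs below are then
exchangeable.

Let $p=f/(2en)$. Byzantine workers that behave correctly, or that all send $1$, give
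respectively
\[
  \E h(\mathrm{Bin}(n,p))\ge p-\eta_F\sqrt p,\qquad
  \E h(f+\mathrm{Bin}(n-f,p))\le p+\eta_F\sqrt p .
\]
At each $k\ge f$, the ratio of the second law to the first is
$\binom kf/\big(\binom nfp^f\big)\ge(f/(enp))^f\ge2$. Thus
$2(p-\eta_F\sqrt p)\le p+\eta_F\sqrt p$, that is, $\eta_F\ge\sqrt p/3$. This proves (c)
when $n-2f>n/200$.

Otherwise, let $p=8(n-2f)/(n-f)\le0.08$. After exchanging $0$ and $1$ if necessary,
$h(k_*)\ge1/2$ for some $k_*\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. By Chebyshev's
inequality, with probability at least $1/2$ the number of correct ones lies in
$[4(n-2f),12(n-2f)]\subseteq[k_*-f,k_*]$. A random subset of the Byzantine workers then
brings the total to $k_*$. So $\E F\ge1/4$, and $\eta_F\ge(1/4-p)/\sqrt p$.
\end{proof}

\section{The Balanced Krum Function}\label{sec:bk}

One way to build a selection function is to compute a robust aggregate with coefficient
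$\kappa$ and return the nearest proposal. The triangle inequality then gives the
coefficient $(\sqrt\kappa+\sqrt{1+\kappa})^2$. Even at the lower bound $\kappa=f/(n-2f)$,
this equals $\frac{n+2\sqrt{f(n-f)}}{n-2f}$, which misses the value in
Proposition~\ref{prop:lower}(a).

We start instead from a property of the median on the line: for every point $c$, at least
half of the proposals are no closer to $c$ than the median is. In the plane, no vertex of
an equilateral triangle has this property. It can be recovered, in every dimension, by
giving the closer proposals a fractional vote.

\begin{definition}
A proposal $V_*$ is \emph{$\varepsilon$-central} if, for every $c\in\R^d\setminus\{V_*\}$,
\begin{equation}\label{eq:central}
  \sum_{j=1}^n\min\left(1,\frac{\norm{V_j-c}^2}{\norm{V_*-c}^2}\right)
  \ge\frac{n-\varepsilon}2 .
\end{equation}
\end{definition}

To find such a proposal, fix $\theta>0$. For $y\in\R^d$ and $\tau>0$, let
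\[
  s_j=\norm{V_j-y}^2+\tau^2+\theta^2,\qquad
  \Phi(y,\tau)=\frac1n\sum_{j=1}^n\log\frac{s_j}{2\tau\theta},
\]
\[
  u_j=\frac1{s_j}\Big(2\tau(V_j-y),\ \norm{V_j-y}^2+\theta^2-\tau^2\Big)\in\R^{d+1},
  \qquad \bar u=\frac1n\sum_{j=1}^nu_j .
\]
Direct computation gives $\norm{u_j}^2=1-4\tau^2\theta^2/s_j^2<1$ and
$\tau\nabla\Phi=-\bar u$. Balanced Krum minimizes $\Phi$ for a small $\theta$ and returns a
proposal with the smallest $s_j$, that is, one nearest to $y$.

This agrees with the description in the introduction. Let $w=\sum_j1/s_j$. If $\bar u=0$,
expanding $\norm{V_i-V_j}^2$ around $y$ shows that the scores $s(i)=\sqrt w\,s_i$ satisfy
\[
  s(i)=\sum_{j=1}^n\frac{\norm{V_i-V_j}^2+2\theta^2}{s(j)} .
\]

\begin{lemma}\label{lem:central}
Let $y\in\R^d$ and $\tau,\theta>0$, and let $V_*$ be a proposal nearest to $y$. For every
$c\ne V_*$,
\begin{equation}\label{eq:key}
  \sum_{j=1}^n\min\left(1,\frac{\norm{V_j-c}^2+\theta^2}{\norm{V_*-c}^2}\right)
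  \ge\frac n2\,(1-\norm{\bar u}).
\end{equation}
Moreover, every list of proposals contains a $0$-central one.
\end{lemma}

\begin{proof}
Let $s_c=\norm{c-y}^2+\tau^2$ and $u_c=\big(2\tau(c-y),\norm{c-y}^2-\tau^2\big)/s_c$. Then
$u_c$ is a unit vector, and expanding the scalar product gives
\[
  t_j:=\frac{1-\langle u_j,u_c\rangle}2
  =\frac{\tau^2\,(\norm{V_j-c}^2+\theta^2)}{s_j\,s_c}.
\]
The first expression shows that $t_j\le1$ and $\sum_jt_j\ge\frac n2(1-\norm{\bar u})$. By
the choice of $V_*$ and the Cauchy--Schwarz inequality, for every $j$,
\[
  \tau^2\norm{V_*-c}^2\le\big(\norm{V_j-y}\,\tau+\tau\,\norm{c-y}\big)^2
  \le\big(\norm{V_j-y}^2+\tau^2\big)\big(\tau^2+\norm{c-y}^2\big)\le s_js_c .
\]
Hence $t_j\le(\norm{V_j-c}^2+\theta^2)/\norm{V_*-c}^2$, which proves~\eqref{eq:key}.

The function $\Phi$ tends to infinity as $\tau\to0$ and as $\norm{(y,\tau)}\to\infty$. It
therefore has a minimizer, at which $\bar u=0$. Apply~\eqref{eq:key} at a minimizer for
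$\theta=1,\frac12,\frac13,\dots$. Some index is selected infinitely often. Letting
$\theta\to0$ along these values, for each fixed $c$, shows that its proposal is
$0$-central.
\end{proof}

The running time must not depend on the magnitudes of the proposals, since the Byzantine
workers control them. We therefore reduce to a bounded range of scales, and then apply a
regularized Newton method of a standard kind~\cite{bach,cmtv}.

\begin{lemma}\label{lem:time}
For $0<\varepsilon\le1/2$, an $\varepsilon$-central proposal can be found
deterministically in time $O(nd\log^3(n/\varepsilon))$.
\end{lemma}

\begin{proof}
\emph{(Normalization).} Translate the proposals so that their coordinate-wise median is
$0$. Let $\rho$ be the $(\lfloor n/2\rfloor+1)$-th smallest of the norms $\norm{V_j}$. This
takes time $O(nd)$. If $\rho=0$, a majority of the proposals equal $0$, which is then
$0$-central. Otherwise, rescale so that $\rho=1$.

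Suppose that a ball with center $c$ and radius $r$ contains the proposals indexed by $J$,
where $|J|>n/2$. In each coordinate, the median $0$ lies between two of these proposals.
Hence $\norm c^2\le\sum_{j\in J}\norm{V_j-c}^2\le nr^2$, and
$1=\rho\le\norm c+r\le2\sqrt n\,r$. Thus
\begin{equation}\label{eq:small}
  \text{a ball of radius less than }r_0:=1/(2\sqrt n)\text{ contains at most $n/2$ proposals.}
\end{equation}

\emph{(Reduction).} Let $R=12n^2$ and $\theta=\varepsilon/(6n)$. Let $W_j$ be the
projection of $V_j$ on the ball of radius $R$ around $0$, and define $\Phi$ and $\bar u$
from the $W_j$. Suppose that we have found $(y,\tau)$ with
$\norm{\bar u}\le\varepsilon/(4n)$. Let $W_*$ be nearest to $y$ among the $W_j$, and return
the corresponding proposal $V_*$. By~\eqref{eq:key}, whenever $r=\norm{W_*-c}\ge r_0$,
\begin{equation}\label{eq:clipped}
  \sum_j\min\big(1,\norm{W_j-c}^2/r^2\big)
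  \ge\frac n2-\frac\varepsilon8-4n^2\theta^2\ge\frac n2-\frac\varepsilon4 .
\end{equation}
For $c=0$, the left side is at most $\frac{n-1}2+n/r^2$. It follows that
$\norm{W_*}\le2\sqrt n<R$, and so $W_*=V_*$.

We check~\eqref{eq:central} in three cases. If $r<r_0$, it follows from~\eqref{eq:small}.
If $r\ge r_0$ and $\norm c\le R$, it follows from~\eqref{eq:clipped}, since
$\norm{V_j-c}\ge\norm{W_j-c}$. If $\norm c>R$, each proposal in the unit ball has
$\norm{V_j-c}/r\ge1-3\sqrt n/R$. These proposals alone contribute at least
$\frac{n+1}2(1-6\sqrt n/R)\ge\frac n2$.

\medskip
\emph{(Geometry of $\Phi$).} Give the half-space $\{\tau>0\}$ its hyperbolic metric
$(\norm{dy}^2+d\tau^2)/\tau^2$. The distance formula in this model reads
\[
  \Phi(P)=\frac1n\sum_j\log\cosh\operatorname{dist}\big(P,(W_j,\theta)\big).
\]
For a unit vector $v=(v',v_0)\in\R^d\times\R$, the unit-speed geodesic from $P=(y,\tau)$ in
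direction $v$ is
\[
  \exp_P(tv)=\Big(y+\frac{\tau\sinh t}{\cosh t-v_0\sinh t}\,v',\
  \frac\tau{\cosh t-v_0\sinh t}\Big).
\]
Substitution gives
\[
  \phi(t):=\Phi(\exp_P(tv))
  =\Phi(P)+\frac1n\sum_j\log\big(\cosh t-\langle u_j,v\rangle\sinh t\big).
\]
Each logarithm $l(t)$ in this sum satisfies $|l'|<1$ and $l''=1-l'^2$, hence
$|l'''|\le2l''$. So $0<\phi''\le1$, and $\phi''(t)/\phi''(0)\in[\frac12,2]$ for
$0\le t\le\frac14$. Also $\phi'(0)=-\langle\bar u,v\rangle$ and $\phi''(0)=v^\top Hv$, where
$H=I-\frac1n\sum_ju_ju_j^\top$. Therefore, for $\norm z\le\frac14$,
\begin{equation}\label{eq:model}
  \langle\bar u,z\rangle-z^\top Hz\ \le\ \Phi(P)-\Phi(\exp_Pz)\ \le\
  \langle\bar u,z\rangle-\tfrac14z^\top Hz .
\end{equation}
Writing $\Delta=\Phi(P)-\min\Phi$, the bound $\phi''\le1$ also gives
$\norm{\bar u}^2\le2\Delta$.

Let $P_0=(0,1)$. All the points $(W_j,\theta)$ are within distance
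$D_0=\log((R^2+2)/\theta)$ of $P_0$. Since $t-1\le\log\cosh t\le t$ for $t\ge0$, the set
$\{\Phi\le\Phi(P_0)\}$ has diameter at most $D=4D_0+2=O(\log(n/\varepsilon))$. As
$\Phi\ge0$, we have $\Delta\le D$ at $P_0$.

\medskip
\emph{(Iteration).} Start from $P=P_0$ and $\nu=1$. We maintain $\Phi(P)\le\Phi(P_0)$ and
$\Delta\le\nu D$. Let $A=H+\nu I$ and $\psi(z)=\langle\bar u,z\rangle-\frac12z^\top Az$.
Compute $z$ by $k+1$ conjugate gradient steps from $0$, where
$k=\lceil\log_2(4/\nu)\rceil$. Then $z$ maximizes $\psi$ on a linear subspace, so
$\langle\bar u,z\rangle=z^\top Az=2\psi(z)$. The usual error bound states that
\[
  \max\psi-\psi(z)\le\max_{\lambda\in\operatorname{spec}A}\pi(\lambda)^2\cdot\max\psi
\]
for every polynomial $\pi$ of degree at most $k+1$ with $\pi(0)=1$. The matrix $I-H$ is
positive semidefinite with trace at most one. So the least eigenvalue $\lambda_1$ of $A$ is
at least $\nu$, and all the others lie in $[\frac12+\nu,1+\nu]$. The polynomial
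$\pi(x)=(1-x/\lambda_1)(1-x/(1+\nu))^k$ thus has $|\pi|\le\frac12$ on the spectrum, and
$\psi(z)\ge\frac34\max\psi$.

Move to $\exp_P(\beta z)$, where $\beta=1/(4\max(1,\norm z))$. By~\eqref{eq:model}, $\Phi$
decreases by at least $\frac34\beta\,z^\top Az\ge0$. We claim that the decrease is at least
$\nu/100$ if $\Delta\ge\nu D/2$. Write a minimizer as $\exp_P(4Dz_0)$, with
$\norm{z_0}\le\frac14$. Convexity along the geodesic and~\eqref{eq:model} give
\[
  \langle\bar u,z_0\rangle-\tfrac14z_0^\top Hz_0\ge\frac\Delta{4D}\ge\frac\nu8 .
\]
Hence $\psi(z_0/2)\ge\frac\nu{16}-\frac\nu{128}\ge\frac\nu{20}$, and
$z^\top Az\ge\frac{3\nu}{40}$. If $\norm z\le1$, the decrease is at least
$\frac3{16}\cdot\frac{3\nu}{40}\ge\frac\nu{100}$. If $\norm z>1$, it is at least
$\frac3{16}\nu\norm z$. This proves the claim.

Whether or not $\Delta\ge\nu D/2$, we may now replace $\nu$ by $(1-\frac1{100D})\nu$. We
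stop when $2\nu D\le(\varepsilon/(4n))^2$, which ensures
$\norm{\bar u}\le\varepsilon/(4n)$. There are $O(\log^2(n/\varepsilon))$ iterations. Each
uses $O(\log(n/\varepsilon))$ products with $A$, and a product costs $O(nd)$.
\end{proof}

We write $\BK_\varepsilon$ for the function of Lemma~\ref{lem:time}, $\BK_0$ for the
function returning the first $0$-central proposal, and $\BK$ for $\BK_{1/(2n)}$. None of
them depends on $f$.

Resilience follows from a single use of~\eqref{eq:central}. Each Byzantine worker
contributes at most one to the sum, so the correct workers must supply the rest. The
strongest conclusion comes from placing $c$ beyond the correct mean, as seen from the
selected vector.

\begin{proposition}\label{prop:main}
For all $d\ge1$, all $f<n/2$ and all $0\le\varepsilon\le1/2$,
\[
  \kappa_{\BK_\varepsilon}(n,f)\le\frac{n+\varepsilon}{n-2f-\varepsilon},
  \qquad\text{and in particular}\qquad
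  \kappa_{\BK_0}(n,f)\le\frac n{n-2f}.
\]
The function $\BK$ runs in time $O(nd\log^3n)$ and has bias factor at most
\[
  \eta(n,f)=\sqrt{\frac n{n-2f}} .
\]
If $\eta(n,f)\sqrt d\,\sigma<\norm g$, it is $(\alpha,f)$-Byzantine resilient with
$\sin\alpha=\eta(n,f)\sqrt d\,\sigma/\norm g$.
\end{proposition}

\begin{proof}
Let $V_*$ be $\varepsilon$-central and $|S|=n-f$. We may assume that
$a=\norm{V_*-\bar V_S}>0$. Let $v=\var_S/a^2$ and $c=\bar V_S+v(\bar V_S-V_*)$. Then
\[
  \norm{V_*-c}^2=(1+v)^2a^2,\qquad
  \sum_{j\in S}\norm{V_j-c}^2=(n-f)(v+v^2)a^2 .
\]
In~\eqref{eq:central}, bound the terms outside $S$ by one and the terms in $S$ by the
ratio. This gives
\[
  \frac{n-\varepsilon}2\le f+(n-f)\frac v{1+v},
\]
which rearranges to $n-2f-\varepsilon\le(n+\varepsilon)v$. This is the bound on $\kappa$.

For $\varepsilon=1/(2n)$, Lemma~\ref{lem:link} gives
\[
  \eta_{\BK}^2\le(1-2\varepsilon)\,\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac n{n-2f}
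  \le\frac n{n-2f},
\]
as well as the resilience. The running time is that of Lemma~\ref{lem:time}.
\end{proof}

Thus $\BK_0$ has exactly the optimal coefficient in the cases of
Proposition~\ref{prop:lower}(a), and $\BK$ has an asymptotically optimal bias factor in the
range of Proposition~\ref{prop:lower}(b).

\section{Convergence Analysis}\label{sec:cv}

The bias factor determines how small a gradient SGD is guaranteed to reach. We record this
with the standard descent argument. Unlike~\cite{krum}, we assume a Lipschitz gradient and
use a constant step, which gives a rate. Let $d\sigma^2(x)$ be the total variance of a
correct proposal at $x$.

\begin{proposition}\label{prop:cv}
Let $F$ satisfy $\kappa_F<\infty$ and $\eta_F\le\eta$, where $\eta>0$, and let
$M=(1+\kappa_F)(1+\eta^{-2})$. Assume that
(i) $Q\ge0$ has an $L$-Lipschitz gradient;
(ii) for some $0\le\alpha<\pi/2$ and $\zeta\ge0$, and for all $x$,
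\[
  \eta^2d\sigma^2(x)\le\sin^2\alpha\,\norm{\nabla Q(x)}^2+\zeta^2;
\]
(iii) $\gamma_t=\gamma>0$ with $LM\gamma<\cos^2\alpha$. Then, for all $T\ge1$,
\[
  \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla Q(x_t)}^2
  \le\frac{2Q(x_0)/(\gamma T)+(1+LM\gamma)\zeta^2}{\cos^2\alpha-LM\gamma}.
\]
If $\zeta=0$, then $\nabla Q(x_t)\to0$ almost surely.
\end{proposition}

\begin{proof}
Condition on the past, and let $g=\nabla Q(x_t)$. By (ii) and Lemma~\ref{lem:link},
\[
  2\langle\E F,g\rangle\ge\norm g^2-\norm{\E F-g}^2\ge\cos^2\alpha\,\norm g^2-\zeta^2,
  \qquad \E\norm F^2\le M(\norm g^2+\zeta^2).
\]
By (i), it follows that
\[
  \E Q(x_{t+1})\le Q(x_t)-\frac\gamma2(\cos^2\alpha-LM\gamma)\norm g^2
  +\frac\gamma2(1+LM\gamma)\zeta^2 .
\]
Take full expectations and sum over $t$. If $\zeta=0$, then $\sum_t\norm{\nabla Q(x_t)}^2$
has finite expectation, so its terms tend to zero almost surely.
\end{proof}

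With $\zeta=0$, condition (ii) is the noise condition of~\cite{krum}. The mini-batch size
needed to meet it is proportional to $\eta^2$. For $f=n/4$, the value of $\eta^2$ is
$\Theta(n^2)$ in~\cite{krum}, about $8.74$ from~\cite{multikrum}, and $2$ for Balanced Krum.

\section{Elected Krum}\label{sec:ek}

On two-valued inputs, Krum and Balanced Krum return the majority value. Taking $G$
Bernoulli with parameter slightly below $1/2$ shows that their bias factors are at least
$1-o(1)$, even if nobody attacks. This section removes that floor when $f$ is small.

\begin{proposition}\label{prop:elected}
For all $1\le f<n/2$ there is a selection function $\EK$, computable in time polynomial in
$n$ and $d$, with $\kappa_{\EK}<\infty$ and
\[
  \eta_{\EK}(n,f)\le C\sqrt{\frac f{n-2f}}\;\log^{5/2}n ,
\]
where $C$ is an absolute constant. Lemma~\ref{lem:link} and Proposition~\ref{prop:cv}
therefore apply with this factor.
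\end{proposition}

We would like to pick a uniformly random worker and return its proposal unless it is an
outlier. As the function is deterministic, the randomness must come from the proposals,
and the Byzantine workers see it before they act. There may also be little of it, since
$G$ can have an atom of mass close to one. We handle this by adapting the election to the
probability
\[
  q=\Pr(G\ne G'),
\]
where $G'$ is an independent copy of $G$. A small $q$ makes the election easier to
manipulate. It also makes manipulation less harmful, because
\begin{equation}\label{eq:first}
  \E\norm{G-g}\le\E\norm{G-G'}\le\sqrt{2q}\,\Sigma,\qquad\text{where }\Sigma=\sqrt d\,\sigma .
\end{equation}

Let $m=C_0f\log^5n$, for a large absolute constant $C_0$. If $m>n/1400$, we set $\EK=\BK$,
and Proposition~\ref{prop:elected} follows from Proposition~\ref{prop:main}. From now on
$m\le n/1400$, so $n$ is large. Let $K=2^b$ satisfy $n/14<K\le n/7$. Then
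$100f\le m\le K/100$.

Workers $1,\dots,K$ are the \emph{candidates}. From the other workers, form three disjoint
\emph{committees}, each made of $K$ disjoint pairs. The \emph{ballot} of a pair is $+1$,
$-1$ or $0$, according to whether its first proposal is lexicographically larger than,
smaller than, or equal to its second. A pair is \emph{correct} if both its members are. The
ballots of the correct pairs are independent and symmetric, and each is nonzero with
probability $q$.

Given the ballots of the correct pairs, a value of a function of the ballots is
\emph{reachable} if some assignment of the other ballots produces it. Reachability does not
depend on the Byzantine strategy, and the actual value is always reachable.

We use the following theorem of Meka~\cite{meka}, which makes a construction of Ajtai and
Linial~\cite{al} explicit. There are constants $c_1,c_2>0$ and, for all large $N$, a
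polynomial-time function $\{0,1\}^N\to\{0,1\}$ with two properties. Its mean under the
uniform distribution lies in $[c_1,1-c_1]$. For every set $J$ of variables, uniform values
outside $J$ leave it undetermined with probability at most $c_2|J|\log^2N/N$.

\begin{lemma}\label{lem:die}
For each integer $k\in[m,2K]$ there is a polynomial-time function
$\Die_k:\{-1,0,1\}^K\to\{1,\dots,K\}$ with the following property. If it is applied to the
ballots of a committee and $qK\ge k/8$, then each value is reachable with probability at
most $(1+m/k)/K$.
\end{lemma}

\begin{proof}
Cut the ballots into groups of size $\lceil24K\log n/k\rceil$. There are at least
$k/(100\log n)$ complete groups. The \emph{bit} of a group is its first nonzero ballot, or
$+1$ if there is none. A group of correct pairs has no nonzero ballot with probability at
most $n^{-3}$. So the bits of these groups can be coupled with independent uniform bits,
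with failure probability at most $n^{-2}$. At most $f$ other bits remain, which we call
bad.

Form $ab$ disjoint blocks of $N=\Omega(k/\log^3n)$ bits each, where $a=O(\log n)$ is chosen
so that $(1-2c_1)^a\le n^{-2}$. Apply Meka's function to each block. The output of $\Die_k$
is encoded by $b$ binary digits, each of which is the XOR of its own $a$ results.

On uniform bits, a digit takes each value with probability at most $\frac12(1+n^{-2})$. If
$f_j$ bad bits feed digit $j$, it is undetermined with probability at most
$c_2f_j\log^2n/N$. Each of its two values is thus reachable with probability at most
$\frac12(1+n^{-2}+2c_2f_j\log^2n/N)$. The digits use disjoint bits, and $\sum_jf_j\le f$.
So each output is reachable with probability at most
\[
  \frac1K\exp\Big(\frac b{n^2}+\frac{2c_2f\log^2n}N\Big)+\frac1{n^2}.
\]
Both the exponent and $K/n^2$ are $O(f\log^5n/k)$, with constants that do not depend on
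$C_0$. Since $m/k\le1$, the claim follows for $C_0$ large enough.
\end{proof}

The function $\EK$ is computed as follows.
\begin{enumerate}
\item Let $Z=\BK(V_1,\dots,V_K)$, and let $\rho$ be the $(K-2f)$-th smallest of the
distances $\norm{V_i-Z}$, $i\le K$.
\item Let $U$ be the number of nonzero ballots in the first committee. If $U<2m$, return
$Z$.
\item Let $k$ be the power of two with $k\le U<2k$. Let $T_k$ be the value of $\Die_k$ on
the second committee, and let $\vartheta_k=k(1+T_k/K)$. Set $k'=2k$ if $U\ge\vartheta_k$,
and $k'=k$ otherwise.
\item The \emph{leader} $\ell$ is the value of $\Die_{k'}$ on the third committee. Return
$V_\ell$ if $\norm{V_\ell-Z}\le3\rho$, and $Z$ otherwise.
\end{enumerate}
The random threshold in step 3 makes it unlikely that the Byzantine workers can change the
scale $k'$, and so obtain a second leader to choose from.

\begin{proof}[Proof of Proposition~\ref{prop:elected}]
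\emph{(The candidates).} For $i\le K$, let $Y_i=V_i-g$ if $i$ is correct, and $Y_i=0$
otherwise. Let $\hat\Sigma^2=\frac1K\sum_i\norm{Y_i}^2$, so that $\E\hat\Sigma\le\Sigma$.
If $Z\ne g$, apply~\eqref{eq:central} to the candidates with $c=g$. The correct ones
contribute at least $K/4$. Since $\min(1,x^2)$ is at most both $x^2$ and $x$, we obtain in
all cases
\begin{equation}\label{eq:Z}
  \norm{Z-g}\le2\hat\Sigma,\qquad \norm{Z-g}\le\frac4K\sum_i\norm{Y_i}.
\end{equation}
At most $f$ candidates have $\norm{Y_i}>\sqrt{K/f}\,\hat\Sigma$, and at most $f$ are
Byzantine. Hence $\rho\le3\sqrt{K/f}\,\hat\Sigma$, and
\begin{equation}\label{eq:crude}
  \norm{\EK-g}\le3\rho+2\hat\Sigma\le11\sqrt{K/f}\,\hat\Sigma .
\end{equation}
This argument is deterministic and works with any point in place of $g$. With $\bar V_S$ it
gives $\kappa_{\EK}\le121n/f$.

Let $\mathcal B$ be a smallest closed ball containing at least $K-3f$ correct candidates,
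chosen as a function of their proposals. Let $\mathcal O$ be the set of correct candidates
outside it, so that $|\mathcal O|\le3f$. The ball of radius $\rho$ around $Z$ also contains
at least $K-3f$ correct candidates. It is therefore at least as large as $\mathcal B$, and
meets it. So $\mathcal B$ lies within distance $3\rho$ of $Z$, and a correct leader is
rejected only if it belongs to $\mathcal O$.

Consequently, whenever a leader is elected,
\begin{equation}\label{eq:err}
  \norm{\EK-g-Y_\ell}\le e_\ell,\qquad
  e_i=\begin{cases}
    11\sqrt{K/f}\,\hat\Sigma&\text{if $i$ is Byzantine,}\\
    2\hat\Sigma+\norm{Y_i}&\text{if $i\in\mathcal O$,}\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_ie_i\le19\sqrt{Kf}\,\hat\Sigma$. The variables
$Y_i$, $e_i$ and $\hat\Sigma$ depend only on the correct candidates. They are thus
independent of the ballots of the correct pairs.

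\medskip
\emph{(The count).} Let $\mu=qK$, and let $U_0$ count the nonzero ballots of the correct
pairs in the first committee. It is binomial with mean in $[0.99\mu,\mu]$. The reachable
values of $U$ are consecutive integers in $[U_0,U_0+f]$.

If $\mu<m$, the Chernoff bound gives $U_0+f<2m$, and hence $\EK=Z$, except with probability
$n^{-2}$. By~\eqref{eq:first}, \eqref{eq:Z}, \eqref{eq:crude} and independence,
\[
  \E\norm{\EK-g}\le4\sqrt{2q}\,\Sigma+11n^{-2}\sqrt K\,\Sigma=O(\sqrt{m/n})\,\Sigma .
\]

Now let $\mu\ge m$. By the Chernoff bound, $U_0\in[0.9\mu,1.1\mu]$ except with probability
$n^{-2}$. The exceptional event again contributes at most $11n^{-2}\sqrt K\,\Sigma$ to the
bias. For the rest of the proof, we condition on a value of $U_0$ in this interval.

\medskip
\emph{(The scale).} All reachable values of $U$ lie in $[0.9\mu,1.2\mu]$. So at most two
values of $k$ and three values of $k'$ are possible, and all lie in
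$(0.45\mu,2.4\mu]\cap[m,2K]$. Lemma~\ref{lem:die} applies to each of them. Let $\Lambda$ be
the set of reachable values of $k'$.

Fix the ballots of the second committee. Since $k<\vartheta_k\le2k$, the value of $k'$ can
change between $U-1$ and $U$ only if $U-1<\vartheta_k\le U$, where $k$ is the power of two
attached to $U-1$. Hence $|\Lambda|\ge2$ requires one of two events, for one of the
possible $k$.
\begin{itemize}
\item $T_k$ has at least two reachable values. It always has at least one, and has at most
$1+m/k$ on average. So this event has probability at most $m/k$.
\item A reachable value of $T_k$ puts $\vartheta_k$ in $(U_0,U_0+f]$. At most $fK/k+1$
values do so. So this event has probability at most $2(f/k+1/K)\le4f/k$.
\end{itemize}
As $|\Lambda|\le3$, we get $\E|\Lambda|\le1+O(m/\mu)$.

\medskip
\emph{(The leader).} Let $\mathcal R$ be the set of reachable leaders. The correct ballots
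of the third committee are independent of $\Lambda$. By Lemma~\ref{lem:die} and a union
bound over $k'\in\Lambda$, every candidate $i$ satisfies
\begin{equation}\label{eq:reach}
  \Pr(i\in\mathcal R)\le\E|\Lambda|\cdot\frac{1+3m/\mu}K\le\frac{1+\delta}K,
  \qquad\text{where }\delta=O(m/\mu)=O(1).
\end{equation}
By independence,
\begin{equation}\label{eq:sumerr}
  \E\sum_{i\in\mathcal R}e_i\le\frac{1+\delta}K\cdot19\sqrt{Kf}\,\Sigma
  =O(\sqrt{f/n})\,\Sigma .
\end{equation}

Suppose that $\mu<3m$, so that $q=O(m/n)$. By~\eqref{eq:err},
\[
  \norm{\EK-g}\le\norm{Z-g}+\sum_{i\in\mathcal R}\big(\norm{Y_i}+e_i\big).
\]
By \eqref{eq:first}, \eqref{eq:Z}, \eqref{eq:reach} and~\eqref{eq:sumerr}, the right side
has expectation $O(\sqrt{m/n})\,\Sigma$.

Suppose finally that $\mu\ge3m$. Then $U\ge2m$, so a leader is always elected. The index
$\ell_0=\min\mathcal R$ is independent of the $Y_i$, and therefore $\E Y_{\ell_0}=0$.
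Moreover,
\[
  \norm{Y_\ell-Y_{\ell_0}}\le\mathbf 1_{|\mathcal R|\ge2}\sum_{i\in\mathcal R}\norm{Y_i},
  \qquad
  \E\big[|\mathcal R|\,\mathbf 1_{|\mathcal R|\ge2}\big]\le2(\E|\mathcal R|-1)\le2\delta .
\]
Together with~\eqref{eq:first}, \eqref{eq:err} and~\eqref{eq:sumerr}, this gives
\[
  \norm{\E\,\EK-g}\le2\delta\sqrt{2q}\,\Sigma+O(\sqrt{f/n})\,\Sigma .
\]
Here $\delta\sqrt q=O(m/\sqrt{\mu K})=O(\sqrt{m/n})$.

In every case the bias is $O(\sqrt{m/n})\,\Sigma=O(\sqrt{f/n}\,\log^{5/2}n)\,\Sigma$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The closest results are those of Bareilles, Bouaziz, Fageot and El~Mhamdi~\cite{multikrum}
and of Paz, Danjou and El~Mhamdi~\cite{sign}. The first paper sharpens the analysis of
Allouah et al.~\cite{nnm}, for the version of Krum whose scores use the $n-f$ nearest
proposals. Proposition~\ref{prop:main} improves its coefficient by a factor between $2.9$
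and $5.83$. The second paper proves that, for sign vectors, majority vote has coefficient
$\lfloor n/2\rfloor/(\lceil n/2\rceil-f)$ and is optimal among binary rules. For even $n$,
our result shows that selecting among arbitrary vectors of $\R^d$ costs no more than
selecting between two values.

Our optimality statements concern selection functions. For small $f/n$, functions that
average have a smaller worst-case coefficient than any selection function~\cite{nnm}.
Elected Krum matches their bias bound up to a logarithmic factor, and does not improve on
it. One comparison does extend to all choice functions. Chen, Zhang and Huang~\cite{czh}
show that a function with a finite coefficient for $\hat f$ Byzantine workers has
$\kappa(n,f)\ge\hat f/(n-f-\hat f)$ for $f\le\hat f$. A function that tolerates every
minority thus has $\kappa(n,f)\ge\frac{n-2}{n-2f+2}$, and Balanced Krum is within a factor
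$1+O(1/(n-2f))$ of this bound for every $f$.

Several of our tools are classical. For $\theta=0$, the equation $\bar u=0$ defines the
conformal barycenter of Douady and Earle~\cite{de}. On the line, this is the Cauchy maximum
likelihood estimate~\cite{mccullagh}. The score equation is a symmetric Sinkhorn
scaling~\cite{sinkhorn}. Newton's method was applied to the conformal barycenter
in~\cite{cs}, and the analysis in Lemma~\ref{lem:time} follows ideas of~\cite{bach,cmtv}.
What we add is that the proposal nearest to this barycenter satisfies~\eqref{eq:central},
and that this inequality gives the optimal coefficient.

Propositions~\ref{prop:lower}(b) and~\ref{prop:elected} rest on collective coin
flipping~\cite{bl}. The greedy coalition is from~\cite{kkl}, and random coalitions are used
for biased inputs in~\cite{fhhhz}. Comparing two samples to obtain a fair bit is von
Neumann's trick~\cite{vn}. Balancing resilient functions by XOR appears in~\cite{imv,iv},
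and such functions are used to elect leaders in~\cite{rz,cgrs}. The additional work here is
to adapt the election to an unknown amount of randomness, and to bound the bias of
unbounded proposals from their variance alone.

Three questions remain open. First, for odd $n$ with $n<3f$ or $d=1$, we only place the
optimal coefficient between $\frac{n-1}{n-2f+1}$, which follows from~\cite{sign}, and
$\frac n{n-2f}$. Second, a vanishing bias is possible for $f=o(n/\log^5n)$ and impossible
for $f=\omega(n/\log n)$, and we have not located the transition more precisely. Third, we
do not know whether the guarantees of Balanced Krum and Elected Krum can be combined with
bounds that involve only the largest eigenvalue of the noise covariance.

\end{document}
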